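# A short proof of the 2/3 bound for generalized assignment with resource requirements 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum-weight generalized assignment problem in which jobs may be left unassigned, capacities are integral, and a job needs one or two units of a machine. Assuming that each job fits by itself on each of its admissible machines, Aerts, Korst and Spieksma showed that some assignment attains 2/3 of the value of a totally unimodular relaxation. We give a short, self-contained proof of this theorem under the same assumptions. One edge colouring produces three assignments at once, and one chain of inequalities shows that they respect the capacities.

**Key words:** generalized assignment problem, approximation, total unimodularity, edge colouring

## 1 Introduction

An instance of our problem consists of jobs $J=\{1,\dots,n\}$ and machines $M=\{1,\dots,m\}$, where machine $i$ offers $b_i$ units of capacity. Job $j$ is admissible on the machines in a set $M(j)\subseteq M$. On machine $i\in M(j)$ it has *size* $a_{ji}\in\{1,2\}$ and *weight* $w_{ji}$. Capacities and weights are positive integers. As in Aerts, Korst and Spieksma [2], a job never has size 2 on an admissible machine of capacity 1, that is,

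$$a_{ji}\le b_i\qquad\text{for all } j\in J,\ i\in M(j). \tag{A}$$

Problem P asks for a heaviest assignment of some of the jobs. Below, $x_{ji}=1$ means that job $j$ goes to machine $i$, and all sums range over admissible pairs.

(M1) Maximize $\displaystyle\sum_{j,i} w_{ji}x_{ji}$ subject to

$$\sum_i x_{ji}\le 1\qquad (j\in J), \tag{1}$$

$$\sum_j a_{ji}x_{ji}\le b_i\qquad (i\in M), \tag{2}$$

$$x_{ji}\in\{0,1\}\qquad (j\in J,\ i\in M(j)). \tag{3}$$

We write $OPT$ for the optimal value of M1, and $v_{LP}$ for the optimal value when (3) is weakened to $x_{ji}\ge0$.

### 1.1 Related literature and our results

Aerts, Korst and Spieksma treated unweighted instances with capacities 2 in [1], and problem P in [2]. They relax P by allowing the two units of a job to be placed separately. Their main result [2, Theorem 7] is that, under (A), the value $v_{TUM}$ of this relaxation is at most $\frac32 OPT$. Their argument classifies the split jobs into three types and proceeds by induction on the number of such jobs. It treats three cases in the base and three in the step, and it keeps track of unused capacity in each of three solutions.

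We prove the same theorem without classifying split jobs, passing to subinstances, or tracking unused capacity. Our only tool is Kőnig's edge-colouring theorem [4], whose proof takes a few lines and is included.

The ingredients have the following origins. The plan of averaging over three solutions comes from [2], and so does the number of times each placement is used among the three. Sorting the jobs of a machine by size, cutting the list into slots, and charging each slot to its predecessor is the rounding technique of Shmoys and Tardos [8]. Sorted groups were combined with edge colouring by Melen and Turner [6] for routing in switching networks; see Ferreira et al. [3] for a recent use. For makespan minimization with two job sizes, Kolliopoulos and Moysoglou [5] use the integrality of a flow to reduce the overload caused by rounding.

Our contribution is to observe that, when a solution of the relaxation is scaled by 2/3, rounding by slots overloads a machine by at most 2/3 of a unit. Loads and capacities are integers, so there is no overload at all.

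Section 2 recalls where the problem comes from. Section 3 contains the relaxation, the proof, and the resulting algorithm.

## 2 The application

In the setting of [1, 2], machines are disks and jobs are requests for data blocks. A request is admissible on the disks that store a copy of its block. Reading from the outer half of a disk takes one unit of time, reading from the inner half takes two, and a cycle lasts two units. Serving as many requests as possible in a cycle is thus problem P with unit weights and all capacities equal to 2. We impose neither of these two restrictions below.

## 3 Approximation of P

### 3.1 The relaxation

Following [2], give each job a *regular* part and a *dummy* part, each occupying one unit. The regular part may go to any admissible machine, and the dummy part only to one on which the job has size 2. A part of job $j$ placed on machine $i$ earns $w_{ji}/a_{ji}$. Let $r_{ji}$ and $d_{ji}$ indicate these placements; they are called $x_{r(j),i}$ and $x_{d(j),i}$ in [2]. The *TUM-relaxation* is:

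Maximize $\displaystyle\sum_{j,i}\frac{w_{ji}}{a_{ji}}\,(r_{ji}+d_{ji})$ subject to

$$\sum_i r_{ji}\le1,\qquad \sum_i d_{ji}\le 1\qquad(j\in J), \tag{4}$$

$$\sum_j (r_{ji}+d_{ji})\le b_i\qquad (i\in M), \tag{5}$$

$$r_{ji},d_{ji}\in\{0,1\},\qquad d_{ji}=0\ \text{ if } a_{ji}=1. \tag{6}$$

Its optimal value is $v_{TUM}$. Requiring in addition that $r_{ji}=d_{ji}$ whenever $a_{ji}=2$ would give back problem P.

### 3.2 Three feasible solutions

We first recall the classical colouring theorem, with its standard proof.

**Lemma 1 (Kőnig [4])** *The edges of a bipartite multigraph of maximum degree at most 3 can be coloured with three colours so that edges with a common endpoint have different colours.*

**Proof:** Colour the edges one at a time. When edge $uv$ is reached, some colour $\alpha$ is missing at $u$ and some colour $\beta$ is missing at $v$. If $\alpha$ is present at $v$, interchange $\alpha$ and $\beta$ on the maximal path from $v$ whose edges are coloured $\alpha,\beta,\alpha,\dots$. This keeps the colouring proper. The path avoids $u$, since it enters the side containing $u$ only along edges of colour $\alpha$. Now $\alpha$ is missing at both $u$ and $v$, and we give it to $uv$. □

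**Theorem 2 (Aerts, Korst and Spieksma [2])** *For every instance of P satisfying (A), we have $v_{TUM}\le\frac32\,OPT$.*

**Proof:** Let $(r,d)$ be an optimal solution of the TUM-relaxation. Make

$$y_{ji}=\frac{2}{a_{ji}}\,(r_{ji}+d_{ji})$$

copies of each admissible pair $(j,i)$, each with size $a_{ji}$ and weight $w_{ji}$. By (6), $y_{ji}$ is an integer and $y_{ji}\le 2r_{ji}+d_{ji}$. So by (4), every job occurs in at most three copies. By (5), the copies at machine $i$ have total size at most $2b_i$. The total weight of all copies is $2v_{TUM}$. It therefore suffices to partition the copies into three feasible assignments, for then $2v_{TUM}\le 3\,OPT$.

At each machine, list the copies in order of nonincreasing size and cut the list into consecutive groups of three, the last group possibly being smaller. View each copy as an edge between its job and its group. This gives a bipartite multigraph of maximum degree at most 3, which we colour by Lemma 1. A colour class contains each job at most once, so it satisfies (1).

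To verify (2), fix a colour class and a machine $i$ with at least one copy. Let $s_1\ge s_2\ge\dots\ge s_k$ be the sizes in the list of machine $i$, and let $L$ be the load that the class puts on $i$. The class contains at most one copy from each group, so $L\le s_1+s_4+s_7+\cdots$. Since the list is sorted,

$$3L\;\le\;3s_1+(s_2+s_3+s_4)+(s_5+s_6+s_7)+\cdots\;\le\;2s_1+2b_i\;\le\;3b_i+2 .$$

Here there is one bracket for each group after the first. The second inequality uses $s_1+\dots+s_k\le 2b_i$. The third uses $s_1\le 2$ together with $s_1\le b_i$, which is (A). As $L$ and $b_i$ are integers, $L\le b_i$. □

The consequences drawn in [2] now follow.

**Corollary 3** *Under (A), we have $OPT\le v_{LP}\le v_{TUM}\le\frac32\,OPT$. An assignment of weight at least $\frac23 v_{TUM}$ can be found by solving one transportation problem and spending $O(n^2+m)$ additional time.*

**Proof:** Each variable of the TUM-relaxation occurs in exactly one constraint of (4) and one of (5), with coefficient 1. The constraint matrix is thus the incidence matrix of a bipartite graph, and so it is totally unimodular. Hence (see Schrijver [7, Chapter 19]), replacing the 0–1 conditions by nonnegativity gives a transportation problem in inequality form with integral vertices and optimal value $v_{TUM}$.

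Given a fractional solution $x$ of M1, put $r_{ji}=x_{ji}$ and $d_{ji}=(a_{ji}-1)x_{ji}$. This is a solution of the transportation problem with the same value, so $v_{LP}\le v_{TUM}$. The first inequality is immediate, and the last is Theorem 2.

The algorithm returns the heaviest colour class from the proof of Theorem 2. There are at most $3n$ copies, and they are grouped in $O(n+m)$ time. The proof of Lemma 1 colours each of them in $O(n)$ time. □

### 3.3 Examples

A variant of an example in [2] shows that the constant $\frac32$ is best possible. Take two machines of capacity 2 and three jobs of weight 1. For $j=1,2$, job $j$ has size 1 and is admissible only on machine $j$. Job 3 has size 2 on both machines. Then $OPT=2$, while dividing job 3 equally between the machines gives $v_{LP}=v_{TUM}=3$.

Assumption (A) cannot be dropped. One job of size 2 and one machine of capacity 1 give $OPT=0<v_{TUM}$.

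It also matters that jobs may remain unassigned, so the general remark on equality constraints in the introduction of [2] does not extend to this bound. In the first example, raise $w_{11}$ and $w_{22}$ to 5, and add a machine of capacity 1 on which jobs 1 and 2 have size 1 and weight 1. Every feasible assignment of all three jobs then has weight 7. The divided solution also places all three jobs, and it has value $11>\frac32\cdot 7$.

## 4 Conclusion

Under (A), twice a solution of the TUM-relaxation, counted in whole jobs, is the sum of three feasible assignments. These assignments come from a single edge colouring that does not look at the weights. The bound $v_{TUM}\le\frac32 OPT$ and the $\frac23$-approximation for P follow by taking the heaviest of the three.
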